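# BLOCK-ITERATIVE FEASIBILITY METHODS WITH RELAXATIONS TENDING TO 2

Claude

*Autonomous unpublished manuscript*

Combettes' weak convergence theorem for inexact block-iterative methods in Hilbert space requires relaxation parameters bounded away from 2. We extend it so that, subject to a divergence condition, they may approach or equal 2 in sweeps that repeat a fixed pattern of firmly nonexpansive operators without extrapolation. In particular, consider finitely many firmly nonexpansive operators with a common fixed point, activated periodically with summable errors. If the relaxations $\lambda_n\in[0,2]$ are constant over each period or have bounded variation, then $\sum_n\lambda_n(2-\lambda_n)=+\infty$ implies weak convergence. Periodicity is essential: in infinite dimension, every sequential control that is not eventually periodic admits a counterexample with nondecreasing relaxations.

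## 1. INTRODUCTION

Many methods for finding a point in a nonempty intersection $S$ of closed convex subsets of a Hilbert space take the form

$$x_{n+1}=x_n+\lambda_n(T_nx_n-x_n),\qquad\lambda_n\in[0,2],\tag{1}$$

where $T_n$ is built from some of the sets. If $T_n$ is one fixed firmly nonexpansive operator, weak convergence holds as soon as

$$\sum_{n\geq0}\lambda_n(2-\lambda_n)=+\infty\tag{2}$$

[14], [17], even in the presence of summable errors [9, Thm. 5.5]. If the sets are visited in turn, the standard theorems require instead that $\sup_n\lambda_n<2$, together with a lower bound on the relaxations [2], [7], [15]. This is the case for the theorem of Combettes [9, Thm. 6.6], which covers countably many sets, parallel blocks, extrapolation, and errors.

Less is known about several sets under a condition of type (2). Bauschke and Borwein [2, Thm. 3.20] show that exactly one weak cluster point lies in $S$ (see also [18]). This yields convergence in finite dimension, but not in general. Later work imposes conditions like (2) on an outer relaxation applied to a whole composition [10], [12], or draws operators and relaxations at random [11]. We know of no earlier result giving weak convergence of cyclic projections onto arbitrary intersecting closed convex sets with, say, $\lambda_n=2-1/(n+1)$. The difficulty is that the usual proofs rest on the property $x_{n+1}-x_n\to0$, which (2) does not guarantee.

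Our purpose is to prove a theorem which contains both [9, Thm. 5.5] and [9, Thm. 6.6] and covers such schemes. Section 2 gathers facts about operators. Section 3 establishes a convergence principle that compares a quasi-Fejér sequence with the orbits of a single nonexpansive operator. The main theorem is proved in Section 4. In Section 5, it is applied to periodically activated firmly nonexpansive operators, for which (2) is shown to suffice when the relaxations are essentially constant over each period. Section 6 shows that, in infinite dimension, the eventually periodic controls are the only admissible sequential controls for which (2) suffices for all such operators and all relaxations of bounded variation.

**Notation.** $\mathcal H$ is a real Hilbert space with scalar product $\langle\cdot\mid\cdot\rangle$ and norm $\|\cdot\|$. Weak and strong convergence are written $\rightharpoonup$ and $\to$. The fixed point set of $T$ is $\operatorname{Fix}T$, and $d_S$ is the distance to $S$. The set of sequences in $[0,+\infty[$ is $\ell_+$. A sequence $(i_n)_{n\geq0}$ is *eventually periodic* if there is an integer $q\geq1$ such that $i_{n+q}=i_n$ for all large $n$.

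## 2. NONEXPANSIVE OPERATORS

An operator $T\colon\mathcal H\to\mathcal H$ is *nonexpansive* if it is 1-Lipschitz, and *firmly nonexpansive* if $2T-\operatorname{Id}$ is nonexpansive. It belongs to the class $\mathfrak T$ of [3] if

$$(\forall x\in\mathcal H)(\forall s\in\operatorname{Fix}T)\quad\|Tx-x\|^2\leq\langle s-x\mid Tx-x\rangle.\tag{3}$$

This class contains firmly nonexpansive operators, such as projectors and resolvents, as well as subgradient projectors. We shall use the following standard facts (see [4] for background).

- If $Q$ is a convex combination of firmly nonexpansive operators and $\lambda\in[0,2]$, then $\operatorname{Id}+\lambda(Q-\operatorname{Id})$ is nonexpansive.
- *Demiclosedness* [8]: if $U$ is nonexpansive, $y_k\rightharpoonup y$, and $Uy_k-y_k\to0$, then $Uy=y$.
- *Kirszbraun–Valentine theorem* [19]: a nonexpansive map from a subset of $\mathcal H$ to $\mathcal H$ has a nonexpansive extension to $\mathcal H$.
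- If $R_0,\dots,R_{m-1}$ are nonexpansive, then, by induction,
$$(\forall y\in\mathcal H)\quad\|R_{m-1}\cdots R_0y-y\|\leq\sum_{l=0}^{m-1}\|R_ly-y\|.\tag{4}$$

The first lemma transports weak convergence backward through a nonexpansive operator. Its double limit computation is familiar from nonlinear ergodic theory.

**Lemma 2.1** *Let $R$ be nonexpansive and let $z\in\mathcal H$. Suppose that $\|u_j-z\|^2$ and $\|v_j-z\|^2$ tend to the same finite limit $\alpha$, that $v_j-Ru_j\to0$, and that $v_j\rightharpoonup z$. Then $u_j\rightharpoonup z$.*

*Proof.* Since $(u_j)_{j\geq0}$ is bounded, it is enough to assume $u_j\rightharpoonup u$ and show that $u=z$. Expanding the squares gives

$$\lim_j\lim_l\|u_j-u_l\|^2=2\alpha-2\|u-z\|^2\quad\text{and}\quad\lim_j\lim_l\|v_j-v_l\|^2=2\alpha.$$

However, $\|v_j-v_l\|\leq\|u_j-u_l\|+\|v_j-Ru_j\|+\|v_l-Ru_l\|$. Hence $u=z$. □

The second lemma will produce counterexamples. The device of prescribing an orbit and then extending the map is that of Genel and Lindenstrauss [13]; see [5] for other recent examples of firmly nonexpansive iterations.

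**Lemma 2.2** *Let $(i_n)_{n\geq0}$ be a sequence in a set $I$ and let $(v_n)_{n\geq0}$ be unit vectors such that*

$$i_n=i_p\quad\Rightarrow\quad\langle v_{n+1}\mid v_{p+1}\rangle\geq\langle v_n\mid v_p\rangle.\tag{5}$$

*Then there are firmly nonexpansive operators $(T_i)_{i\in I}$ fixing $0$ with the following property. For every $(\lambda_n)_{n\geq0}$ in $[0,2]$, the sequence defined by $x_0=v_0$ and $x_{n+1}=x_n+\lambda_n(T_{i_n}x_n-x_n)$ satisfies*

$$\sup_{n\geq0}\|x_n-v_n\|\leq\sum_{n\geq0}(1-\lambda_n/2)\|v_{n+1}-v_n\|.\tag{6}$$

*Proof.* Set $R_i0=0$, and $R_iv_n=v_{n+1}$ whenever $i_n=i$. By (5), $R_i$ is well defined and nonexpansive. Extend it nonexpansively to $\mathcal H$ and put $T_i=(\operatorname{Id}+R_i)/2$. With $\mu_n=1-\lambda_n/2$, we have $x_{n+1}=\mu_nx_n+(1-\mu_n)R_{i_n}x_n$. Therefore

$$\|x_{n+1}-v_{n+1}\|\leq\mu_n\|x_n-v_{n+1}\|+(1-\mu_n)\|x_n-v_n\|\leq\|x_n-v_n\|+\mu_n\|v_{n+1}-v_n\|,$$

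and (6) follows by summation. □

## 3. A CONVERGENCE PRINCIPLE FOR QUASI-FEJÉR SEQUENCES

### 3.1. Preliminary facts

We call $(x_n)_{n\geq0}$ *quasi-Fejér* relative to $S\neq\varnothing$ (Type I in [9]) if there exists $(\varepsilon_n)_{n\geq0}\in\ell_+\cap\ell^1$ such that $\|x_{n+1}-s\|\leq\|x_n-s\|+\varepsilon_n$ for all $s\in S$ and $n\in\mathbb N$. Subsequences inherit this property.

**Proposition 3.1** [9, Props. 3.2, 3.3, 3.7, 3.10, and Thm. 3.11] *Let $(x_n)_{n\geq0}$ be quasi-Fejér relative to a nonempty closed set $S$. Then*

(i) *$(\|x_n-s\|)_{n\geq0}$ converges for every $s\in S$.*

(ii) *At most one weak cluster point of $(x_n)_{n\geq0}$ lies in $S$.*

(iii) *If $x_n\rightharpoonup z\in S$, then $x_n\to z$ provided that a strong cluster point exists, or $\operatorname{int}S\neq\varnothing$, or $\underline{\lim}\,d_S(x_n)=0$.*

**Lemma 3.2** *Let $(\sigma_k)_{k\geq0}$ and $(\rho_k)_{k\geq0}$ in $\ell_+$ satisfy $\sum_k\sigma_k=+\infty$ and $\sum_k\sigma_k\rho_k^2<+\infty$. Then there is an infinite set $E\subset\mathbb N$ such that $\rho_k\to0$ along $E$ and $\sum_{k\notin E}\sigma_k\rho_k<+\infty$.*

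*Proof.* Since $\underline{\lim}\,\rho_k=0$, we have $\rho_k\to0$ along some infinite set $E_0$. Put $\tau_k=\sum_{l\geq k}\sigma_l\rho_l^2$ and $E=E_0\cup\{k\mid\rho_k\leq\sqrt{\tau_k}\}$. Then $\rho_k\to0$ along $E$. If $k\notin E$, then $\rho_k>\sqrt{\tau_k}$, so that

$$\sigma_k\rho_k^2=\tau_k-\tau_{k+1}\leq2\rho_k\big(\sqrt{\tau_k}-\sqrt{\tau_{k+1}}\big).$$

Dividing by $\rho_k$ and summing gives $\sum_{k\notin E}\sigma_k\rho_k\leq2\sqrt{\tau_0}$. □

### 3.2. Weak convergence

In the next theorem, $\rho_k$ plays the role of a residual. It need not tend to $0$, and the sequence may travel far between the times at which it is small.

**Theorem 3.3** *Let $(y_k)_{k\geq0}$ be quasi-Fejér relative to a nonempty closed set $S$ and let $U\colon\mathcal H\to\mathcal H$ be nonexpansive. Let $C>0$, let $(\sigma_k)_{k\geq0}$ lie in $[0,1]$, and take $(\rho_k)_{k\geq0}\in\ell_+$ and $(\varepsilon_k)_{k\geq0}\in\ell_+\cap\ell^1$. Suppose that*

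(a) *$\sum_k\sigma_k=+\infty$ and $\sum_k\sigma_k\rho_k^2<+\infty$.*

(b) *Whenever $(k_j)_{j\geq0}$ is strictly increasing and $\rho_{k_j}\to0$, the weak cluster points of $(y_{k_j})_{j\geq0}$ lie in $S$ and $Uy_{k_j}-y_{k_j}\to0$.*

(c) *For every $k$, there exists $V_k\in\{\operatorname{Id},U\}$ such that $\|y_{k+1}-V_ky_k\|\leq C\sigma_k\rho_k+\varepsilon_k$.*

*Then $(y_k)_{k\geq0}$ converges weakly to a point in $S$.*

*Proof.* Take $E$ as in Lemma 3.2. By (b) and Proposition 3.1(i)–(ii), there exists $z\in S$ such that $y_k\rightharpoonup z$ along $E$. For $k\geq\min E$, let $p(k)$ and $t(k)$ be the consecutive elements of $E$ such that $p(k)\leq k<t(k)$. Set

$$\eta_l=C\sigma_l\rho_l+\varepsilon_l\quad\text{and}\quad\Delta_k=\sum_{l=p(k)}^{t(k)-1}\eta_l.$$

Since $p(k)\to+\infty$,

$$\Delta_k\leq C\rho_{p(k)}+C\sum_{l>p(k),\;l\notin E}\sigma_l\rho_l+\sum_{l\geq p(k)}\varepsilon_l\to0.\tag{7}$$

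We first look backward from $k$ to $p(k)$. For both possible values of $V_l$, we have $\|UV_ly_l-V_ly_l\|\leq\|Uy_l-y_l\|$. As $U-\operatorname{Id}$ is 2-Lipschitz, (c) gives $\|Uy_{l+1}-y_{l+1}\|\leq\|Uy_l-y_l\|+2\eta_l$. Hence, by (b) and (7),

$$\|Uy_k-y_k\|\leq\|Uy_{p(k)}-y_{p(k)}\|+2\Delta_k\to0.$$

Now let $h$ be any weak cluster point, say $y_{k_j}\rightharpoonup h$. By demiclosedness, $Uh=h$.

We next look forward from $k$ to $t(k)$. Every $V_l$ is nonexpansive and fixes $h$, so (c) gives

$$\|y_{t(k)}-h\|\leq\|y_k-h\|+\Delta_k.\tag{8}$$

Put $\alpha=\lim\|y_k-z\|^2$. Since $y_{t(k_j)}\rightharpoonup z$ and $y_{k_j}\rightharpoonup h$, the identity $\|y-h\|^2=\|y-z\|^2+2\langle y-z\mid z-h\rangle+\|z-h\|^2$ yields

$$\|y_{t(k_j)}-h\|^2\to\alpha+\|z-h\|^2\quad\text{and}\quad\|y_{k_j}-h\|^2\to\alpha-\|z-h\|^2.$$

In view of (7) and (8), $h=z$. The bounded sequence $(y_k)_{k\geq0}$ therefore converges weakly to $z$. □

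**Remark 3.4** Separating the indices according to the size of a residual is a classical technique for gradient methods with vanishing steps [1], [6]. It corresponds to the case $U=\operatorname{Id}$, in which the sequence barely moves between consecutive elements of $E$. The final comparison of limits is in the spirit of Opial [16]. The additional ingredient here is the use of $U$ in both time directions.

## 4. ANALYSIS OF AN INEXACT BLOCK-ITERATIVE ALGORITHM

### 4.1. The algorithm

Let $(S_i)_{i\in I}$ be a nonempty countable family of closed convex sets such that $S=\bigcap_{i\in I}S_i\neq\varnothing$. We consider the following version of [9, Algo. 6.1], in which the relaxations range over all of $[0,2]$.

**Algorithm 4.1** Given $\delta\in\,]0,1]$ and $x_0\in\mathcal H$, iterate

$$x_{n+1}=x_n+\lambda_nr_n+a_n,\quad\text{where}\quad r_n=L_n\sum_{i\in I_n}\omega_{i,n}(T_{i,n}x_n-x_n)\tag{9}$$

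and:

① $I_n$ is a nonempty finite subset of $I$.

② For $i\in I_n$, $T_{i,n}\in\mathfrak T$ and $\operatorname{Fix}T_{i,n}=S_i$.

③ The weights $(\omega_{i,n})_{i\in I_n}$ are nonnegative with sum 1, and some index maximizing $\|T_{i,n}x_n-x_n\|$ over $I_n$ has weight at least $\delta$.

④ $L_n\geq1$ and $L_n\big\|\sum_{i\in I_n}\omega_{i,n}(T_{i,n}x_n-x_n)\big\|^2\leq\sum_{i\in I_n}\omega_{i,n}\|T_{i,n}x_n-x_n\|^2$.

⑤ $\lambda_n\in[0,2]$, and $a_n\in\mathcal H$ is an error term.

By convexity, the value $L_n=1$ (no extrapolation) always satisfies ④.

**Proposition 4.2** *Suppose that $\sum_n\|a_n\|<+\infty$ in Algorithm 4.1 and put $b_n=\big(L_n\sum_{i\in I_n}\omega_{i,n}\|T_{i,n}x_n-x_n\|^2\big)^{1/2}$. Then*

(i) *$\|r_n\|\leq b_n$ and $\delta\max_{i\in I_n}\|T_{i,n}x_n-x_n\|^2\leq b_n^2$.*

(ii) *$(x_n)_{n\geq0}$ is quasi-Fejér relative to $S$ and $(b_n)_{n\geq0}$ is bounded.*

(iii) *$\sum_n\lambda_n(2-\lambda_n)b_n^2<+\infty$.*

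*Proof.* Item (i) follows from ③ and ④. Let $s\in S$. By (3), $b_n^2\leq\langle s-x_n\mid r_n\rangle$. Together with (i), this gives $b_n\leq\|x_n-s\|$ and

$$\|x_n+\lambda_nr_n-s\|^2\leq\|x_n-s\|^2-\lambda_n(2-\lambda_n)b_n^2.$$

Hence $\|x_{n+1}-s\|\leq\|x_n-s\|+\|a_n\|$, which proves (ii). With $\beta=\sup_n\|x_n-s\|$, we also obtain

$$\|x_{n+1}-s\|^2\leq\|x_n-s\|^2-\lambda_n(2-\lambda_n)b_n^2+2\beta\|a_n\|+\|a_n\|^2,$$

and (iii) follows by summation. □

### 4.2. Convergence

The next notions come from [2] and [9, Defs. 6.3–6.5]. The last two are needed only along the orbit under study.

**Definition 4.3** The control $(I_n)_{n\geq0}$ is *admissible* if, for each $i\in I$, there is an integer $M_i\geq1$ such that $i$ occurs in at least one of any $M_i$ consecutive blocks. Call a subsequence $(x_{n_j})_{j\geq0}$ an *$i$-suborbit* if $i\in I_{n_j}$ for all $j$ and $T_{i,n_j}x_{n_j}-x_{n_j}\to0$. The orbit is

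- *focusing* if, for every $i\in I$, the limit of each weakly convergent $i$-suborbit lies in $S_i$;
- *demicompactly regular* if, for some $i\in I$, each bounded $i$-suborbit has a strong cluster point.

Given an integer $m\geq1$, the $k$th *sweep* consists of iterations $km,\dots,km+m-1$.

**Assumption 4.4** There exist an integer $m\geq1$, a number $\kappa>0$, and a sequence $(\sigma_k)_{k\geq0}$ in $[0,1]$ with $\sum_k\sigma_k=+\infty$ such that the following hold.

(A) For every $i\in I$, there exist an integer $M_i\geq m$ and a number $c_i>0$ such that

$$(\forall k\in\mathbb N)\quad i\in\bigcup_{km\leq n<km+M_i}I_n\quad\text{and}\quad\min_{km\leq n<km+M_i}\lambda_n(2-\lambda_n)\geq c_i\sigma_k.$$

(B) Every sweep is free or patterned. Sweep $k$ is *free* if $\lambda_n\leq\kappa\sigma_k$ throughout it. It is *patterned* if, for $0\leq l<m$ and $n=km+l$,

$$L_n=1,\qquad\sum_{i\in I_n}\omega_{i,n}T_{i,n}=Q_l,\qquad|\lambda_n-\bar\lambda_l|\leq\kappa\sigma_k.$$

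The pattern $(Q_l,\bar\lambda_l)_{0\leq l<m}$ does not depend on $k$. Here $\bar\lambda_l\in[0,2]$ and $Q_l$ is a convex combination of firmly nonexpansive operators $(T_i)_{i\in J}$, where $J\subset I$ is finite and $T_{i,n}=T_i$ for all $n\in\mathbb N$ and $i\in J\cap I_n$. If all sweeps are free, no pattern is required.

Our main result is the following.

**Theorem 4.5** *An orbit $(x_n)_{n\geq0}$ of Algorithm 4.1 converges weakly to a point in $S$ provided that*

(i) *$\sum_n\|a_n\|<+\infty$, the orbit is focusing, and Assumption 4.4 holds.*

*In conjunction with* (i)*, each of the next properties yields strong convergence:*

(ii) *The orbit is demicompactly regular.*

(iii) $\operatorname{int}S\neq\varnothing$.

(iv) *There exists $(\chi_n)_{n\geq0}\in\ell_+$ such that $\sum_n\lambda_n(2-\lambda_n)\chi_n^2=+\infty$ and $\max_{i\in I_n}\|T_{i,n}x_n-x_n\|\geq\chi_nd_S(x_n)$ for all $n$.*

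*Proof.* Put

$$y_k=x_{km},\qquad R_l=\operatorname{Id}+\bar\lambda_l(Q_l-\operatorname{Id}),\qquad U=R_{m-1}\cdots R_0.$$

If there is no pattern, take $J=\varnothing$ and $R_l=\operatorname{Id}$. The operators $R_l$ and $U$ are nonexpansive, and $(y_k)_{k\geq0}$ is quasi-Fejér relative to $S$. The first three steps verify the hypotheses of Theorem 3.3.

*Step 1: Condition (a).* As $I$ is countable, we can choose strictly positive numbers $(w_i)_{i\in I}$, one of which equals 1, such that $\sum_iw_iM_i(1+1/c_i)<+\infty$. Define $\rho_k\geq0$ by

$$\rho_k^2=\sum_{i\in I}w_i\sum_{km\leq n<km+M_i}b_n^2.\tag{10}$$

This is finite because $(b_n)_{n\geq0}$ is bounded. For fixed $i$, each $n$ lies in at most $M_i$ of the windows $[km,km+M_i[$. Hence (A) and Proposition 4.2(iii) give

$$\sum_k\sigma_k\rho_k^2\leq\sum_{i\in I}\frac{w_iM_i}{c_i}\sum_n\lambda_n(2-\lambda_n)b_n^2<+\infty.$$

*Step 2: Condition (b).* Let $(k_j)_{j\geq0}$ be strictly increasing with $\rho_{k_j}\to0$, and fix $i\in I$. By (A), there exists $n_j\in[k_jm,k_jm+M_i[$ such that $i\in I_{n_j}$. On this window $b_n\leq\rho_{k_j}/\sqrt{w_i}$, and we always have $\|x_{n+1}-x_n\|\leq2b_n+\|a_n\|$. Using Proposition 4.2(i), we obtain

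$$x_{n_j}-y_{k_j}\to0\quad\text{and}\quad T_{i,n_j}x_{n_j}-x_{n_j}\to0.\tag{11}$$

Since $n_j\to+\infty$, every weak cluster point of $(y_{k_j})_{j\geq0}$ is the weak limit of an $i$-suborbit and thus lies in $S_i$. As $i$ is arbitrary, it lies in $S$.

For $i\in J$, (11) and the nonexpansiveness of $T_i$ give $T_iy_{k_j}-y_{k_j}\to0$. Hence $R_ly_{k_j}-y_{k_j}\to0$ for every $l$, and (4) yields $Uy_{k_j}-y_{k_j}\to0$.

*Step 3: Condition (c).* Let $n=km+l$ with $0\leq l<m$. Since some $w_i$ equals 1 and $M_i\geq m$, (10) gives $\|r_n\|\leq b_n\leq\rho_k$. Put $W_n=\operatorname{Id}$ if sweep $k$ is free, and $W_n=R_l$ otherwise. Then $x_{n+1}-W_nx_n$ equals $\lambda_nr_n+a_n$ in the first case and $(\lambda_n-\bar\lambda_l)r_n+a_n$ in the second. In both cases,

$$\|x_{n+1}-W_nx_n\|\leq\kappa\sigma_k\rho_k+\|a_n\|.\tag{12}$$

The operators $W_n$ are nonexpansive, and their composition over sweep $k$ is an operator $V_k\in\{\operatorname{Id},U\}$. Therefore

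$$\|y_{k+1}-V_ky_k\|\leq m\kappa\sigma_k\rho_k+\sum_{km\leq n<km+m}\|a_n\|.$$

Theorem 3.3 now provides $z\in S$ such that $x_{km}\rightharpoonup z$.

*Step 4: The whole orbit converges weakly.* We show by descending induction on $l$ that $x_{km+l}\rightharpoonup z$ as $k\to+\infty$. This is known for $l=m$. Suppose that it holds for $l+1$. Since $(\sigma_k\rho_k)^2\leq\sigma_k\rho_k^2\to0$, the right-hand side of (12) tends to $0$. Moreover, $(\|x_n-z\|)_{n\geq0}$ converges. We can thus apply Lemma 2.1 to $u_k=x_{km+l}$ and $v_k=x_{km+l+1}$, with $R=\operatorname{Id}$ along the free sweeps and $R=R_l$ along the others. This completes the induction, and $x_n\rightharpoonup z$.

*Step 5: Strong convergence.* We use Proposition 3.1(iii), which covers (iii) directly. By Step 1, $\underline{\lim}\,\rho_k=0$, so (11) supplies a bounded $i$-suborbit for every $i\in I$. Under (ii), a strong cluster point therefore exists. Under (iv), Proposition 4.2 gives $\sum_n\lambda_n(2-\lambda_n)\chi_n^2d_S(x_n)^2<+\infty$, whence $\underline{\lim}\,d_S(x_n)=0$. □

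**Remark 4.6** Let us relate Theorem 4.5 to [9].

- It contains [9, Thm. 6.6]. There, the control is admissible, $\lambda_n\in[\delta_2/L_n,2-\delta_2]$ for some $\delta_2\in\,]0,1[$, and the errors $a_n=\lambda_n\sum_i\omega_{i,n}e_{i,n}$ are absolutely summable. Whenever $\lambda_n<\delta_2$, replace $(\lambda_n,L_n)$ by $(\delta_2,\lambda_nL_n/\delta_2)$, which preserves ④ and the orbit. Then $\lambda_n(2-\lambda_n)\geq\delta_2$, and Assumption 4.4 holds with $m=1$, $\kappa=2$, $\sigma_k\equiv1$, and only free sweeps. Since the residuals are bounded, condition (iv) of that theorem implies (iv) above.
- It contains [9, Thm. 5.5]. Take one firmly nonexpansive operator, $m=\kappa=1$, $\bar\lambda_0=2$, and $\sigma_k=\lambda_k(2-\lambda_k)$. Sweep $k$ is free if $\lambda_k\leq1$ and patterned otherwise.

## 5. APPLICATION TO PERIODIC ALGORITHMS

Let $(T_i)_{i\in I}$ be a finite family of firmly nonexpansive operators such that $S=\bigcap_{i\in I}\operatorname{Fix}T_i\neq\varnothing$. Let $Q_0,\dots,Q_{m-1}$ be convex combinations of these operators, each $T_i$ having a strictly positive weight in at least one of them.

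**Algorithm 5.1** Given $x_0\in\mathcal H$, iterate $x_{n+1}=x_n+\lambda_n(Q_{n\bmod m}\,x_n-x_n)+a_n$, where $\lambda_n\in[0,2]$ and $a_n\in\mathcal H$.

**Theorem 5.2** *Suppose that $\sum_n\|a_n\|<+\infty$, that (2) holds, and that*

$$\sum_{k\geq0}\max_{0\leq l<m}|\lambda_{km+l}-\lambda_{km}|<+\infty.\tag{13}$$

*Then every orbit of Algorithm 5.1 converges weakly to a point in $S$.*

*Proof.* This is an instance of Algorithm 4.1 in which $L_n=1$, $I_n$ is the set of indices with strictly positive weight in $Q_{n\bmod m}$, and $\delta$ is the smallest of all these weights. The orbit is focusing by demiclosedness.

By Proposition 4.2, $(r_n)_{n\geq0}$ is bounded. In view of (13), we may absorb $(\lambda_{km+l}-\lambda_{km})r_{km+l}$ into the summable errors and assume that the relaxations are constant on each sweep. This preserves (2), because $\lambda\mapsto\lambda(2-\lambda)$ is Lipschitz on $[0,2]$.

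Put $\sigma_k=\lambda_{km}(2-\lambda_{km})$. Then $\sum_k\sigma_k=+\infty$, and (A) holds with $M_i=m$ and $c_i=1$. Since $\min\{\lambda_{km},2-\lambda_{km}\}\leq\sigma_k$, (B) holds with $\kappa=1$, $J=I$, and $\bar\lambda_l\equiv2$. Theorem 4.5 applies. □

**Remark 5.3**

- Condition (13) holds if the relaxations are constant on each sweep, however they vary between sweeps. It also holds if they have bounded variation, and in particular if they are monotone.
- Taking the $Q_l$ to be projectors, we obtain the weak convergence of the cyclic projection method of [7], [15] under (2) and (13), for instance with $\lambda_n=2-1/(n+1)$. Fixed resolvents are covered as well.
- Condition (2) cannot be weakened. In $\mathbb R^2$, let every $T_i$ be the average of $\operatorname{Id}$ and the rotation by $\pi/2$, and let $a_n\equiv0$. Then $S=\{0\}$ and $\|x_{n+1}\|^2=(1-\lambda_n(2-\lambda_n)/2)\|x_n\|^2$. An orbit with $x_0\neq0$ thus tends to $0$ only if (2) holds.

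The next example shows that the hypotheses of Theorem 5.2 do not imply $x_{n+1}-x_n\to0$. The proof of [9, Thm. 6.6] could therefore not have been followed.

**Example 5.4** In $\mathcal H=L^2(\mathbb R;\mathbb R^2)$, put $s_n=\sqrt n$, $i_n=n\bmod2$, and

$$v_n=1_{[s_n,s_n+1]}\cdot\big(\cos s_n,(-1)^n\sin s_n\big).$$

If $i_n=i_p$, then $\langle v_n\mid v_p\rangle=\max\{0,1-u\}\cos u$, where $u=|s_n-s_p|$. This is a nonincreasing function of $u\geq0$, and $|s_{n+1}-s_{p+1}|\leq|s_n-s_p|$. Hence (5) holds, and Lemma 2.2 provides operators $T_0$ and $T_1$. On the other hand,

$$\langle v_n\mid v_{n+1}\rangle=(1-s_{n+1}+s_n)\cos(s_n+s_{n+1}).$$

Since $s_n\to+\infty$ and $s_{n+1}-s_n\to0$, we get

$$\overline{\lim}\,\|v_{n+1}-v_n\|=2\quad\text{and}\quad\underline{\lim}\,\big(\|v_{2k+1}-v_{2k}\|+\|v_{2k+2}-v_{2k+1}\|\big)=0.$$

With $m=2$, we can therefore set $\lambda_n=1$ on infinitely many sweeps and $\lambda_n=2$ on the others in such a way that the sum in (6) is at most $1/4$. Theorem 5.2 applies, and yet $\overline{\lim}\,\|x_{n+1}-x_n\|\geq3/2$.

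## 6. THE ROLE OF PERIODICITY

In this section, $\mathcal H$ is infinite dimensional.

### 6.1. Characterization of the controls

Given a sequence $(i_n)_{n\geq0}$ in a countable set $I$, consider the sequential method

$$x_{n+1}=x_n+\lambda_n(T_{i_n}x_n-x_n).\tag{14}$$

When the control is not eventually periodic, we shall construct vectors satisfying (5) that pass from being orthonormal to being almost stationary, and back. They are obtained from their Gram matrix.

**Lemma 6.1** *Suppose that $(i_n)_{n\geq0}$ is not eventually periodic, and let $s\geq0$ and $K\geq2$ be integers. Then there is an integer $t\geq s$ with the following property. For every integer $t'>t$, there exist an integer $e\geq t'$ and a symmetric positive semidefinite matrix $G\colon\mathbb N^2\to[0,1]$ with unit diagonal such that*

(i) *$G(n,p)=0$ if $n\neq p$ and $(n,p)\notin[s,e]^2$.*

(ii) *$G(n+1,p+1)=G(n,p)$ if $i_n=i_p$.*

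(iii) *$G(n,n+1)\geq1-2/K$ if $t\leq n<t'$.*

*Proof.* For every $q\geq1$, the set $D_q=\{n\mid i_n\neq i_{n+q}\}$ is infinite. We can thus split $\{s,s+1,\dots\}$ into consecutive finite intervals $C_0,C_1,\dots$, each of which has at least $K$ elements and meets all of $D_1,\dots,D_{K-1}$. Put $N=6K^2$ and $t=\min C_{N+1}$.

Given $t'>t$, let $\bar c\geq N+1$ be such that $t'\in C_{\bar c}$, and put $e=\max C_{\bar c+N+1}$. Set $\alpha_n=0$ for $n<s$, and

$$\alpha_n=\frac1N\max\big\{0,\min\{c,N,\bar c+N-c\}\big\}\quad\text{for }n\in C_c.$$

Thus $\alpha$ changes by at most $1/N$ from one interval to the next. It equals 1 on $C_N,\dots,C_{\bar c}$, and it vanishes on $C_0$ and on $C_c$ for $c\geq\bar c+N$.

Let $g(q)=\max\{0,1-|q|/K\}$. For $q\geq1$, let $\nu_q(n)$ be the largest element of $\{0\}\cup(D_q+1)$ not exceeding $n$. Define $G(n,n)=1$ and

$$G(n,n+q)=G(n+q,n)=(1-1/K)\,\alpha_{\nu_q(n)}^2\,g(q)\qquad(q\geq1).$$

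If $i_n=i_{n+q}$, then $\nu_q(n+1)=\nu_q(n)$, which proves (ii). The entries with $q\geq K$ vanish, so let $1\leq q<K$. If $n<\min C_1$, then $\alpha_n=\alpha_{\nu_q(n)}=0$. If $n\in C_c$ with $c\geq1$, then

$$\nu_q(n)\in C_{c-1}\cup C_c\quad\text{and}\quad n+q\in C_c\cup C_{c+1}.\tag{15}$$

Hence $G(n,n+q)\neq0$ requires $1\leq c\leq\bar c+N$, which proves (i). For $t\leq n<t'$, (15) gives $\alpha_{\nu_1(n)}=1$, so $G(n,n+1)=(1-1/K)^2$ and (iii) holds.

It remains to prove that $G$ is positive semidefinite. The matrix

$$F(n,p)=(1-1/K)\,\alpha_n\alpha_p\,g(n-p)$$

has this property, since $Kg(n-p)$ is the scalar product in $\ell^2$ of the indicators of $\{n,\dots,n+K-1\}$ and $\{p,\dots,p+K-1\}$. The diagonal entries of $G-F$ are at least $1/K$. Each row of $G-F$ has fewer than $2K$ other nonzero entries and, by (15), their absolute values are bounded by

$$|\alpha_{\nu_q(n)}^2-\alpha_n\alpha_{n+q}|\leq|\alpha_{\nu_q(n)}-\alpha_n|+|\alpha_{\nu_q(n)}-\alpha_{n+q}|\leq\frac3N=\frac1{2K^2}.$$

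The symmetric matrix $G-F$ is therefore diagonally dominant, hence positive semidefinite, and so is $G$. □

**Theorem 6.2** *Suppose that the control $(\{i_n\})_{n\geq0}$ is admissible. Then the following are equivalent:*

(i) *$(i_n)_{n\geq0}$ is eventually periodic.*

(ii) *For all firmly nonexpansive operators $(T_i)_{i\in I}$ with a common fixed point and all relaxations in $[0,2]$ of bounded variation satisfying (2), every orbit of (14) converges weakly to a common fixed point.*

(iii) *For all such operators and all nondecreasing relaxations in $[1,2[$ satisfying (2), every orbit of (14) converges weakly.*

*The implication* (iii) $\Rightarrow$ (i) *holds without admissibility.*

*Proof.* (i) $\Rightarrow$ (ii): By admissibility, every index occurs in the periodic part, so $I$ is finite. Discard the initial iterations and apply Theorem 5.2. (ii) $\Rightarrow$ (iii) is clear. To prove (iii) $\Rightarrow$ (i), suppose that $(i_n)_{n\geq0}$ is not eventually periodic.

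*Step 1: Separating the tails.* The tails $(i_{n+l})_{l\geq0}$, for $n\in\mathbb N$, are pairwise distinct points of the metrizable product space $I^{\mathbb N}$, where $I$ is discrete. An infinite subset of a metric space has an infinite discrete subset. Hence there exist an infinite set $A\subset\mathbb N$ and integers $d(n)\geq1$, for $n\in A$, such that

$$(i_n,\dots,i_{n+d(n)-1})\neq(i_p,\dots,i_{p+d(n)-1})\quad\text{for all distinct }n,p\in A.\tag{16}$$

*Step 2: The schedule.* Start with $t'_{-1}=e_{-1}=0$ and $\Lambda_{-1}=2$. For $j=0,1,\dots$, make the following choices in order.

- Take $n_j\in A$ with $n_j>e_{j-1}$, and put $s_j=n_j+d(n_j)+1$.
- Let $t_j$ be given by Lemma 6.1 for $s=s_j$ and $K=4^{j+6}$.
- Take an integer $\Lambda_j\geq\max\{\Lambda_{j-1},2^{j+6}t_j\}$, and put $t'_j=t_j+\Lambda_j$.
- Let $e_j$ and $G_j$ be given by Lemma 6.1 for $t'=t'_j$.

Set $\lambda_n=2-2/\Lambda_j$ for $t'_{j-1}\leq n<t'_j$. These relaxations are nondecreasing and lie in $[1,2[$. They satisfy (2), since each interval $[t_j,t'_j[$ contributes at least 2 to the series.

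*Step 3: The vectors.* Take an orthonormal family $(h_w)$ indexed by the finite words $w$ over $I$, including the empty word $\varnothing$, whose orthogonal complement is infinite dimensional. Define unit vectors as follows.

- For $0\leq l\leq d(n_j)$, put $v_{n_j+l}=h_w$, where $w=(i_{n_j},\dots,i_{n_j+l-1})$.
- Let $(v_n)_{s_j\leq n\leq e_j}$ have as its Gram matrix the restriction of $G_j$ to $[s_j,e_j]^2$. Place these blocks in subspaces orthogonal to one another and to every $h_w$.
- Let each remaining $v_n$ be orthogonal to all the other vectors.

All scalar products $\langle v_n\mid v_p\rangle$ are nonnegative. To check (5), we may thus assume that $n\neq p$, $i_n=i_p$, and $\langle v_n\mid v_p\rangle>0$. There are two cases.

In the first, $n$ and $p$ lie in the same interval $[s_j,e_j]$. By Lemma 6.1(ii), $G_j(n+1,p+1)=G_j(n,p)>0$. By Lemma 6.1(i), $n+1$ and $p+1$ also lie in $[s_j,e_j]$, and (5) holds with equality.

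In the second, $v_n=v_p=h_w$, where $n=n_j+l$, $p=n_{j'}+l$, $j\neq j'$, and $w$ has length $l$. By (16), $l<\min\{d(n_j),d(n_{j'})\}$. Since $i_n=i_p$, it follows that $v_{n+1}=v_{p+1}$, and (5) holds again.

*Step 4: Divergence.* For $t_j\leq n<t'_j$, Lemma 6.1(iii) gives $\|v_{n+1}-v_n\|\leq2^{-j-5}$. For all other $n$, this norm is at most 2. Hence

$$\sum_{n\geq0}(1-\lambda_n/2)\|v_{n+1}-v_n\|\leq\sum_{j\geq0}\Big(\frac{2t_j}{\Lambda_j}+2^{-j-5}\Big)\leq\frac18.$$

Lemma 2.2 yields firmly nonexpansive operators fixing $0$ and an orbit of (14) such that $\sup_n\|x_n-v_n\|\leq1/8$. Consequently, $\langle x_{n_j}\mid h_\varnothing\rangle\geq7/8$ and $\langle x_{s_j}\mid h_\varnothing\rangle\leq1/8$ for every $j$. This orbit does not converge weakly, so (iii) fails. □

### 6.2. Further limitations

Even for projectors onto linear subspaces, neither the fixed order nor condition (13) can simply be deleted from Theorem 5.2.

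**Example 6.3** Let $\mathcal H$ have an orthonormal basis $(f_j,g_j)_{j\geq0}$, and put $\theta_j=2^{-j-10}\pi$. Define linear isometric involutions $R_1,\dots,R_4$ as follows.

- On $\operatorname{span}\{f_j,g_j\}$, $R_1$ and $R_2$ are the reflections in the lines spanned by $f_j$ and by $(\cos\theta_j)f_j+(\sin\theta_j)g_j$, respectively.
- $R_3$ fixes every $f_j$ and exchanges $g_{2j}$ with $g_{2j+1}$.
- $R_4$ fixes $g_0$ and every $f_j$, and exchanges $g_{2j+1}$ with $g_{2j+2}$.

Each $T_i=(\operatorname{Id}+R_i)/2$ is an orthogonal projector, and $\|T_if_j-f_j\|\leq\theta_j$. A power of $R_2R_1$ maps $f_j$ to $g_j$, and a product of factors $R_3$ and $R_4$ maps $g_j$ to $g_0$. Finite products of the $R_i$ therefore lead from $g_0$ to $f_j$ and back.

A sweep in the order $(1,1,2,2,3,3,4,4,i)$ with relaxation 2 acts as $R_i$. Starting from $g_0$, schedule such sweeps for the itinerary $g_0,f_0,g_0,f_1,\dots$, and insert one sweep with relaxation 1 at each scheduled arrival at $f_j$. By (4), the inserted sweep moves $f_j$ by at most $9\theta_j$. As all sweeps are nonexpansive, the orbit passes within $\sum_j9\theta_j<1/4$ of each point of the itinerary. It does not converge weakly, although (2) holds, the relaxations are constant on each sweep, and each sweep uses every projector.

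The same itinerary can be followed with the cyclic order $(1,2,3,4)$: a sweep with relaxation 2 at position $i$ and 0 elsewhere acts as $R_i$. Thus, without (13), even the condition $\sum_k\min_{0\leq l<4}\lambda_{4k+l}(2-\lambda_{4k+l})=+\infty$ does not ensure weak convergence of cyclic projections.

Finally, the firmly nonexpansive operators of the pattern cannot be replaced by arbitrary varying operators in $\mathfrak T$, even for a single set.

**Example 6.4** Let $h,u_0,u_1,\dots$ be orthonormal. For $t>0$ and $j\in\mathbb N$, put

$$T_{3j}(th)=T_{3j+2}(tu_j)=t(h+u_j)/2\quad\text{and}\quad T_{3j+1}(tu_j)=(1-2^{-j-1})tu_j,$$

and let each of these operators vanish elsewhere. They belong to $\mathfrak T$ and have fixed point set $\{0\}$. In (1), take $x_0=h$, $\lambda_{3j+1}=1$, and $\lambda_{3j}=\lambda_{3j+2}=2$, so that (2) holds. Then

$$(x_{3j},x_{3j+1},x_{3j+2})=(t_jh,\;t_ju_j,\;t_{j+1}u_j),\quad\text{where}\quad t_j=\prod_{l<j}(1-2^{-l-1}),$$

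and $(t_j)_{j\geq0}$ has a strictly positive limit. The residuals are bounded away from $0$ except at the indices $3j+1$, and $x_{3j+1}\rightharpoonup0$. The orbit is therefore focusing, but it does not converge weakly.
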